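# Winner-Take-All versus Independent Outputs in Multi-Category Tower Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** constructive learning algorithms, Tower networks, winner-take-all, threshold neurons, branching programs, lower bounds

## Abstract

The multi-category *Tower* algorithm stacks layers of $M$ neurons, one neuron for each category. A layer computes its outputs either independently or by the winner-take-all (WTA) strategy, and for a single layer WTA is the stronger choice. This paper shows that depth reverses the comparison for every fixed $M \geq 2$, provided that no exact ties occur. Independent towers simulate WTA towers with a constant factor increase in height. In contrast, there are sets of $n$ patterns in the plane that need $O(1)$ independent layers and $\Theta(n)$ WTA layers, and on binary patterns the gap is exponential in the number of attributes. One spare neuron per layer removes both gaps. More generally, WTA towers with $K>M$ neurons per layer are polynomially equivalent to branching programs of width $K-1$ that query intersections of halfspaces. The least number of WTA neurons that polynomially matches the independent strategy is $4$ for two categories and $M+1$ for $M\geq5$ categories. For three or four categories it is $6$ unless $\mathrm{ACC}^0=\mathrm{NC}^1$.

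## 1 Introduction

Constructive learning algorithms enlarge a network until it fits the training set, in the hope of stopping at a small network. That hope depends on whether the architecture being built has a small solution at all. This paper studies how the answer is affected by the way in which a layer computes its outputs.

### 1.1 Tower Networks

The *Tower* algorithm [Gallant, 1990] builds a chain of threshold neurons, each of which sees the input pattern and the output of its predecessor. Such chains can fit any finite two-category training set [Rojas, 2003]. They are close relatives of linear decision lists, for which exponential lower bounds are known [Turán & Vatan, 1997; Chattopadhyay *et al.*, 2019]. For wider threshold networks in which every layer sees the input, VC dimensions and approximation rates are given in [Kong *et al.*, 2025].

The algorithm was extended to $M$ categories and real-valued attributes in [Parekh *et al.*, 1997]. There each layer has $M$ neurons, and each pattern $x$ is *projected* to $(x,\|x\|^2)$. It is proved that a new layer can always remove at least one error, under either of two output strategies.

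### 1.2 The Choice of Output Strategy

Under the *independent* strategy each neuron compares its net input with zero. Under the *WTA* strategy only the neuron with the largest net input fires. A single WTA layer solves every task that a single independent layer solves, and others as well. This motivates the use of WTA in [Parekh *et al.*, 1997], and further evidence of its power is found in [Maass, 2000]. It is natural to ask whether the advantage survives when layers are stacked. The convergence proofs cannot decide this, since they give the same guarantee for both strategies. We know of no earlier treatment of the question.

We show that the advantage is reversed. A WTA layer can permute the previous labels in only one way, and whenever it does anything else, some label becomes unreachable. With exactly one neuron per category this is a serious defect. Table 1 gives the number of WTA neurons per layer needed to match $M$ independent neurons, up to a polynomial in the height.

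| Categories $M$ | 2 | 3 | 4 | $M\geq5$ |
|---|---|---|---|---|
| WTA neurons needed | 4 | 6 | 6 | $M+1$ |

Table 1: The entries for $M=3,4$ assume $\mathrm{ACC}^0\neq\mathrm{NC}^1$. Without that assumption they lie between $M+1$ and $6$.

Several ideas in the proofs come from elsewhere.

- The uniqueness of the permutation is the classical fact that an assignment supported by prices is optimal [Koopmans & Beckmann, 1957]. A related limitation forces first-order recurrent threshold networks to split states when they simulate automata [Goudreau *et al.*, 1994].
- Routing states through a vacant position underlies the factorization of singular maps into idempotents [Howie, 1966]. The role of five states is due to [Barrington, 1989].
- The bound for binary patterns adapts the rectangle argument of [Turán & Vatan, 1997], and its case $M=2$ is essentially their theorem. For $M>2$ a layer may act without fixing the output, so we replace monochromatic rectangles by rectangles that omit a category.

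### 1.3 Notation

Write $[k]=\{1,\dots,k\}$. A *task* is a set $S\subset\mathbb R^N$ of $n$ patterns, each with a category in $[M]$. Implied constants and polynomials depend only on $M$ and the width of the network or program.

A *form* is a function $g(x)=a+b\cdot x+c\|x\|^2$, that is, an affine function of the projected pattern. A *test* is a condition $g(x)>0$. Since $S$ is finite, the negation of a test is a test, and any test can be written with $0<|g|<1$ on $S$.

The *height* of a tower is its number of layers. Each layer has its own forms $h_j$ and its own weights. It receives $x$ and the *state* of the layer below. The first layer receives only $x$.

- In an **independent tower** the state is a vector $o\in\{0,1\}^M$. Neuron $j$ outputs $1$ if $h_j(x)+w_j\cdot o\geq0$. Category $j$ is represented by the $j$th unit vector. Bipolar outputs give the same model.
- In a **WTA tower of width $K\geq M$** the state is the index $s\in[K]$ of the winner. Neuron $j$ has net input $h_j(x)+A(j,s)$, where $A(j,s)$ is the total contribution of the layer below when its neuron $s$ wins. Any matrix $A$ can occur. Category $j$ is represented by state $j$, and the other $K-M$ neurons are *spare*.

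**Ties.** We require that no layer of a WTA tower has a tie for the largest net input on a pattern of $S$. Section 7 discusses this requirement. After a small change of the biases, which alters no winner, we may assume that the net inputs in a layer are distinct for every $x\in S$ and every $s\in[K]$.

The least heights of towers that classify the task without error are denoted by $I$ (independent) and $W_K$ (WTA, width $K$).

Section 2 analyzes one layer. Section 3 separates the strategies in the plane. Section 4 characterizes towers that have a spare state, and Section 5 treats binary patterns. Section 6 proves Table 1. Section 7 relates the results to training, and Section 8 concludes.

## 2 A Single Layer

For a fixed pattern $x$, layer $l$ defines a *transition map* $f_{l,x}$ from previous states to new states. We regard the transition maps of the first layer as constant maps.

### 2.1 What a Layer Cannot Do

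**Theorem 1:**
Under either strategy, every layer $l$ has the following properties.

(a) For each map $\varphi$, the condition $f_{l,x}=\varphi$ is a conjunction of $O(1)$ tests.

(b) As $x$ ranges over $S$, at most one surjective map occurs as $f_{l,x}$.

**Proof:**
Part (a) follows by writing down, for each previous state, the inequalities that produce the prescribed new state. For part (b), note that a surjective transition map is a bijection.

*Independent Output Strategy.* If $f_{l,x}$ is a bijection, then neuron $j$ fires on exactly $2^{M-1}$ previous states. The sets $\{o: w_j\cdot o\geq-h_j(x)\}$ are nested as $x$ varies, so at most one of them has this size. Thus each coordinate of the bijection is determined.

*WTA Output Strategy.* Let $f_{l,x}=\pi$ be a bijection, and let $\sigma\neq\pi$ be any other bijection. Comparing the net inputs for each $s$ and summing gives
$$\sum_s\big[h_{\pi(s)}(x)+A(\pi(s),s)\big]>\sum_s\big[h_{\sigma(s)}(x)+A(\sigma(s),s)\big].$$
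Every $h_j(x)$ appears once on each side and cancels. Hence $\pi$ is the unique maximizer of $\sum_sA(\sigma(s),s)$, which does not depend on $x$. □

Work down from the top layer, and rename the states of layer $l-1$ so that the surjective map of layer $l$, if there is one, becomes the identity. The states of the top layer keep their names. In a WTA tower this only renumbers neurons. Whenever we analyze a given tower, we assume that this has been done.

Call layer $l$ *active* at $x$ if $f_{l,x}$ is not the identity. The first layer is active everywhere. Let $\lambda(x)$ be the highest layer active at $x$. In a WTA tower of width $M$, a layer is active exactly when one of its $M(M-1)$ *triggers*
$$h_j(x)+A(j,s)-h_s(x)-A(s,s),\qquad j\neq s,$$
is positive. Each trigger is a form.

**Corollary 1:**
Consider a WTA tower of width $M$ and a set of patterns on which both $\lambda(x)$ and $f_{\lambda(x),x}$ are constant. Then some category is never output on that set.

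**Proof:**
The layers above $\lambda(x)$ copy the state, so the output lies in the image of $f_{\lambda(x),x}$. This map is not surjective, and every state is a category. □

### 2.2 What a Layer Can Do

For distinct states $u,v$ and a test $H$, the *move* "$u\to v$ if $H$" replaces $u$ by $v$ when $H$ holds. In all other cases it copies the state.

**Theorem 2:**
Under either strategy, any move can be performed by one layer.

**Proof:**
Write $H$ as $g>0$, with $0<|g|<1$ on $S$.

*Independent Output Strategy.* The Hamming distance $d(o,u)$ is an affine function of $o$. Give neuron $j$ the net input
$$\begin{cases}
o_j-\tfrac12 & \text{if } u_j=v_j,\\
(M+1)o_j-d(o,u)+g(x) & \text{if } u_j=0,\ v_j=1,\\
-(M+1)(1-o_j)+d(o,u)-g(x) & \text{if } u_j=1,\ v_j=0.
\end{cases}$$
In the second case the net input is positive if $o_j=1$, negative if $o_j=0$ and $o\neq u$, and equal to $g(x)$ if $o=u$. The third case is symmetric.

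*WTA Output Strategy.* Set $h_v=g$, $A(v,u)=2$, and $A(s,s)=2$ for all $s$. Set everything else to zero. From a state $s\neq u$, neuron $s$ has net input above $1$ and the others have net input below $1$. From state $u$, neuron $u$ has net input $2$, neuron $v$ has $2+g(x)$, and the others have $0$. □

With the projection, a test can isolate one pattern. A constant first layer and one move per pattern therefore give $I,W_K\leq n+1$, in agreement with [Parekh *et al.*, 1997].

## 3 Real-Valued Patterns in the Plane

Let $R=12M^3$ and $T\geq1$. The *pinwheel task* has the $n=RT$ patterns
$$4^t(\cos\theta_k,\sin\theta_k),\qquad \theta_k=\frac{2\pi(k-1/2)}{R},\quad k\in[R],\ t\in[T].$$
This pattern lies on *ray* $k$ and *ring* $t$. Its category is $c_k\equiv k \pmod M$.

Let $H_k$ be the open half-plane of directions between $2\pi k/R-\pi$ and $2\pi k/R$. Among the rays on the same side of the horizontal axis as ray $k$, it contains exactly those of index at most $k$.

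### 3.1 Construction of the Independent Tower

1. The first layer outputs the all-zero vector above the horizontal axis and the all-one vector below it. Neither vector represents a category.
2. For $k=1,\dots,R/2$, add the move "all-zero $\to$ category $c_k$ if $H_k$".
3. For $k=R/2+1,\dots,R$, add the move "all-one $\to$ category $c_k$ if $H_k$".

### 3.2 Separation Proof

**Theorem 3:**
The pinwheel task has the following properties.

(a) $I\leq12M^3+1$. This is achieved without the projection, by a tower in which each added layer strictly reduces the number of errors. Also, $W_{M+1}\leq12M^3+2$.

(b) Every WTA tower of width $M$ and height $L$, even with the projection, misclassifies at least
$$\frac{n}{6M}-4M^4L$$
patterns. In particular, $W_M=\Theta(n)$.

**Proof:**
(a) The $k$th move of the construction gives ray $k$ its correct category and changes nothing else. For a WTA tower with spare state $*$, start with $*$ above the axis and $1$ below it. Carry out step 2 from state $*$. Then add the move "$1\to *$ if $x$ is below the axis", and carry out step 3 from state $*$.

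(b) On a circle about the origin, a form is positive nowhere, everywhere, or on an open arc. Call the form *thin* on that circle if it is positive on a nonempty arc of angle less than $2\pi/3$ and nowhere else.

*Step 1: A form is thin on at most two of the circles of radius $4^t$.*

If $b=0$, the form is constant on each circle. Otherwise, let $\theta$ be the angle between $x$ and $b$. On the circle of radius $r$ the form is positive exactly when
$$\cos\theta>\tau(r),\qquad \tau(r)=\frac{\alpha}{r}+\gamma r,\quad \alpha=-\frac{a}{\|b\|},\quad\gamma=-\frac{c}{\|b\|}.$$
It is thin exactly when $1/2<\tau(r)<1$. There are three cases.

- If $\alpha,\gamma\leq0$, this never happens.
- If $\alpha,\gamma\geq0$, one of $\alpha/r$ and $\gamma r$ must lie in $(1/4,1)$. Each does so for at most one power of $4$.
- If $\alpha<0<\gamma$, then $\tau(4r)\geq4\tau(r)$. If $\gamma<0<\alpha$, then $\tau(r/4)\geq4\tau(r)$. Either way, at most one power of $4$ qualifies.

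Call a ring *ordinary* if no trigger of the tower is thin on its circle. By Step 1, at least $T-2M(M-1)L$ rings are ordinary.

*Step 2: On an ordinary ring, $\lambda$ is constant along a long arc.*

Let $l$ be the largest value of $\lambda$ on the ring. Some trigger of layer $l$ is positive at a pattern of the ring. It is not thin, so it is positive on $R/3-1=4M^3-1$ consecutive patterns. By the choice of $l$, all of them have $\lambda=l$.

*Step 3: An ordinary ring contains at least $2M^2$ errors.*

Fix a previous state $s$, and follow the winner $f_{l,x}(s)$ along these consecutive patterns. The difference of two net inputs is a form, and a form that does not vanish identically on a circle has at most two zeros there. Hence the sequence of winners has no subsequence $i,j,i,j$ with $i\neq j$. A sequence over $M$ symbols with no such subsequence changes value at most $2M-2$ times [Davenport & Schinzel, 1965].

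Taking all $M$ previous states together, the arc splits into at most $M(2M-2)+1$ runs on each of which $f_{l,x}$ is constant. By Corollary 1, some category is never output on a given run. A run of $p$ patterns contains at least $\lfloor p/M\rfloor\geq p/M-1$ patterns of that category. The number of errors on the ring is therefore at least
$$\frac{4M^3-1}{M}-(2M^2-2M+1)\geq2M^2.$$

Summing over the ordinary rings gives at least $2M^2\big(T-2M(M-1)L\big)\geq n/(6M)-4M^4L$ errors. □

Thus the guarantee of one corrected pattern per layer is optimal for WTA towers, up to a constant factor, on a task that independent towers solve in bounded height.

## 4 Towers with a Spare State

A *program of width* $w\geq M$ consists of a start state in $[w]$ and a list of instructions $(C,f)$. Here $C$ is a conjunction of tests and $f$ is any map from $[w]$ to $[w]$. The instruction applies $f$ to the state if $C$ holds, and otherwise does nothing. The program solves the task if it ends in the category of $x$ for every $x\in S$.

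The *size* of a program is one plus the total number of instructions and tests. Let $P_w$ be the least size of a program of width $w$ that solves the task.

### 4.1 Construction of a Tower from a Program

Consider towers with $q\geq M+1$ states, where $q=K$ for WTA and $q=2^M$ for independent outputs. Name the states $1,\dots,q-1,*$, with the categories first.

The first layer outputs the start state of a given program of width $q-1$. Every map on $[q-1]$ is a product of $O(1)$ transpositions and *merges*, where a merge sends one state $i$ to another state $j$ and fixes the rest. So it suffices to perform these two operations subject to $C=H_1\wedge\dots\wedge H_k$.

To merge $i$ into $j$ if $C$ holds, add these moves:

1. $i\to *$ always.
2. $*\to i$ if not $H_a$, for $a=1,\dots,k$.
3. $*\to j$ always.

To exchange $i$ and $j$ if $C$ holds, add the moves in Table 2.

| Moves | If $C$ holds | If $C$ fails |
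|---|---|---|
| $i\to *$ always | $(*,j)$ | $(*,j)$ |
| $*\to i$ if not $H_a$, for each $a$ | $(*,j)$ | $(i,j)$ |
| $j\to *$ if not $H_a$, for each $a$ | $(*,j)$ | $(i,*)$ |
| $j\to i$ always | $(*,i)$ | $(i,*)$ |
| $*\to j$ always | $(j,i)$ | $(i,j)$ |

Table 2: The images of the states $(i,j)$ after each group of moves.

Both procedures leave the other states of $[q-1]$ alone and end with $*$ vacant.

### 4.2 Equivalence Proof

**Theorem 4:**
For every task and every $K>M$,
$$W_K=O(P_{K-1}),\qquad P_{K-1}=O(W_K^3),\qquad I=O(P_{2^M-1}),\qquad P_{2^M-1}=O(I^3).$$
Moreover, $I=O(W_M)$.

**Proof:**
The construction above and Theorem 2 give the first and third bounds.

For the second and fourth, take a tower with $q$ states and height $L$ that solves the task. For every non-surjective map $\varphi$ on the states, choose a state $\eta_\varphi$ outside its image. Choose also a bijection $\rho_\varphi$ from the states other than $\eta_\varphi$ to $[q-1]$.

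Let $s_l(x)$ be the state after layer $l$. Let $\varphi_l(x)$ be the transition map of the highest layer among $1,\dots,l$ that is active at $x$. Then $s_l(x)$ lies in the image of $\varphi_l(x)$. We build a program whose state after stage $l$ is $\rho_{\varphi_l(x)}(s_l(x))$.

Stage 1 has one instruction for each constant map $\varphi$. If $f_{1,x}=\varphi$, it sets the state to the image under $\rho_\varphi$ of the value of $\varphi$.

Stage $l\geq2$ has one instruction for each $k<l$ and each pair of non-surjective maps $\varphi,\psi$. Its condition is
$$f_{k,x}=\varphi,\qquad f_{k+1,x}=\dots=f_{l-1,x}=\mathrm{id},\qquad f_{l,x}=\psi,$$
and its map is $\rho_\psi\circ\psi\circ\rho_\varphi^{-1}$. If layer $l$ is active at $x$, exactly one of these conditions holds, and its instruction restores the invariant. Otherwise none holds and no change is needed.

A final stage has one instruction for each $k\leq L$ and each non-surjective $\varphi$. Its condition is that $f_{k,x}=\varphi$ and all later transition maps are the identity. It sends $i$ to the category represented by $\rho_\varphi^{-1}(i)$, or to $1$ if that state represents none. Exactly one of these instructions is executed.

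There are $O(L^2)$ instructions, each with $O(L)$ tests by Theorem 1(a). The size is $O(L^3)$.

Finally, a layer of a WTA tower of width $M$ can be replaced by the $O(1)$ instructions $(f_{l,x}=\varphi,\ \varphi)$, exactly one of which is executed. Hence $P_{2^M-1}\leq P_M=O(W_M)$, and so $I=O(W_M)$. □

Up to a polynomial, a tower therefore loses exactly one of its states, and $M$ independent neurons have the same power as $2^M$ WTA neurons.

## 5 Binary Patterns

The pinwheel task uses attributes of very different magnitudes. A large gap also occurs without them. In the *inner product task*, the patterns are the pairs $(y,z)\in\{0,1\}^m\times\{0,1\}^m$, and the category is $y\cdot z$ modulo $M$.

**Theorem 5:**
For the inner product task, $I=O(m)$ and $W_{M+1}=O(m)$, whereas
$$W_M=\Omega\Big(\big(\cos\tfrac{\pi}{2M}\big)^{-m}\Big).$$

**Proof:**
The $m$ instructions "if $y_i=z_i=1$, add one modulo $M$" form a program of width $M$. Theorem 4 gives the upper bounds.

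A *square of side* $r$ is a set $Y\times Z$ of patterns with $|Y|=|Z|=r$. Put $D=(M-1)\big(2\cos\frac{\pi}{2M}\big)^m$.

*Step 1: A square of side $r>D$ contains every category.*

Let $\zeta\neq1$ be an $M$th root of unity. The matrix $(\zeta^{y\cdot z})$ is the $m$th tensor power of $\begin{pmatrix}1&1\\1&\zeta\end{pmatrix}$, whose squared spectral norm is $2+|1+\zeta|\leq4\cos^2\frac{\pi}{2M}$. If $Y\times Z$ omits category $j$, then
$$0=\sum_{\zeta^M=1}\ \sum_{(y,z)\in Y\times Z}\zeta^{\,y\cdot z-j}.$$
The root $\zeta=1$ contributes $r^2$. The other roots together contribute at most $Dr$ in absolute value. Hence $r\leq D$.

*Step 2: Given a form $g$, a square of side $r$, and $1\leq d\leq r$, either $g>0$ on a subsquare of side $d$, or $g\leq0$ on a subsquare of side $r-d$.*

This is the lemma of [Turán & Vatan, 1997]. Write $g(y,z)=\alpha(y)+\beta(z)$, which is possible with the projection too. Let $Y'$ and $Z'$ consist of the $d$ elements with the largest values of $\alpha$ and $\beta$, respectively. If $g\leq0$ somewhere on $Y'\times Z'$, then $g\leq0$ throughout $(Y\setminus Y')\times(Z\setminus Z')$.

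Now fix a WTA tower of width $M$ and height $L$ that solves the task. Put $d=2^{M(M-1)}(\lfloor D\rfloor+1)$.

*Step 3: The function $\lambda$ is not constant on any square of side $d$.*

Suppose that it equals $l$ on such a square. For each previous state, the winner of layer $l$ is determined by $M-1$ successive comparisons of net inputs. By Step 2, the outcome of each comparison can be made constant by halving the side. After $M(M-1)$ halvings, $f_{l,x}$ is constant on a square of side greater than $D$. Corollary 1 then contradicts Step 1.

*Step 4: Removing the triggers.*

Suppose that $2^m>dM(M-1)L$. Start with the full square and go through all triggers, from the top layer downward. We maintain a square on which every trigger seen so far is nonpositive.

If the next trigger, belonging to layer $l$, were positive on a subsquare of side $d$, then $\lambda$ would equal $l$ there. Step 3 excludes this. So by Step 2 we can continue after reducing the side by $d$.

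At the end a pattern remains at which no layer is active. This is impossible, since the first layer is always active. Hence $L\geq2^m/(dM(M-1))$, which is the stated bound. □

## 6 The Number of WTA Neurons Needed

We use three published results. All circuit classes are non-uniform. The class $\mathrm{NC}^1$ consists of the functions with Boolean formulas of polynomial size. Its subclass $\mathrm{ACC}^0$ is defined by circuits of constant depth and polynomial size, with AND, OR and NOT gates and counting gates of a fixed modulus.

- **(B)** Given a Boolean formula of size $s$ and a 5-cycle $\sigma$ on five points, there is a sequence of $s^{O(1)}$ instructions, each choosing one of two permutations according to one variable, whose product is $\sigma$ if the formula is true and the identity otherwise [Barrington, 1989].
- **(BT)** If every group contained in a finite monoid is solvable, then programs of polynomial length over that monoid compute only functions in $\mathrm{ACC}^0$ [Barrington & Thérien, 1988]. This applies to the monoid of all maps on four points.
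- **(RS)** Circuits of constant depth with AND, OR, NOT and parity gates need size $2^{N^{\Omega(1)}}$ to decide whether the sum of $N$ bits is divisible by $3$ [Razborov, 1987; Smolensky, 1987].

### 6.1 Sufficient Width

Let $\Phi$ be the least total size of $M$ Boolean formulas, with tests as variables, that recognize the $M$ categories on $S$.

**Theorem 6:**
If $K\geq\max(6,M+1)$, then each of $W_K$ and $\Phi$ is bounded by a polynomial in the other. If $M\geq3$, the same holds for $I$ and $\Phi$.

**Proof:**
By Theorem 4 it suffices to compare $\Phi$ with $P_w$ for $w\geq\max(5,M)$.

Given the formulas, start in state $1$. For each category $j\neq1$, choose a 5-cycle on $[w]$ that sends $1$ to $j$, and apply (B) to the formula for $j$. Concatenate the resulting programs. On any pattern at most one of them differs from the identity, so the final state is correct.

Conversely, split a program into two halves. It takes $s$ to $s'$ exactly when, for some $t\in[w]$, the first half takes $s$ to $t$ and the second takes $t$ to $s'$. Recursion gives formulas of depth $O(\log P_w)$ with gates of fan-in two. □

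On $\{0,1\}^N$ every test is a threshold function and so lies in $\mathrm{NC}^1$. The towers of Theorem 6 thus have polynomial height on exactly the tasks in $\mathrm{NC}^1$.

### 6.2 Necessary Width

To apply (BT) and (RS), we must stop the tests from doing useful computation of their own. Real-valued attributes make this possible. For $F:\{-1,1\}^N\to\{1,2\}$, let $S_F$ be the task whose patterns are all $x$ with every $|x_i|\in\{4^t:t\in[2^N]\}$. The category of $x$ is $F(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_N)$.

**Lemma 1:**
Given fewer than $2^N/N$ tests, there are magnitudes $r_1,\dots,r_N$ allowed in $S_F$ with the following property. On the patterns $(\sigma_1r_1,\dots,\sigma_Nr_N)$, every test is a DNF in $\sigma\in\{-1,1\}^N$ with at most $N+1$ terms.

**Proof:**
Choose the $r_i$ in turn. For a test with linear part $b$ and an index $k<i$ with $b_ib_k\neq0$, at most one power of $4$ puts $|b_i|r_i/(|b_k|r_k)$ in $(1/2,2)$. Fewer than $2^N$ values are excluded in this way, so we can avoid them all.

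In each test, every nonzero $|b_i|r_i$ now exceeds the sum of the smaller ones, and $\|x\|^2$ is constant. List the bits $\sigma_i\operatorname{sgn}b_i$ with $b_i\neq0$ in order of decreasing $|b_i|r_i$. The form is increasing in the lexicographic order of this string. So the test either is always false or says that the string is at least some fixed string. The latter condition has one term for equality and at most one for each first position of disagreement. □

Let $K^*(M)$ be the least $K\geq M$ for which there is a polynomial $p$ with $W_K\leq p(I)$ on all $M$-category tasks in all dimensions.

**Theorem 7:**
$K^*(2)=4$, and $K^*(M)=M+1$ for all $M\geq5$. For $M\in\{3,4\}$ we have $M+1\leq K^*(M)\leq6$, and $K^*(M)=6$ if $\mathrm{ACC}^0\neq\mathrm{NC}^1$.

**Proof:**
Theorem 3 gives $K^*(M)\geq M+1$. Theorem 6 gives $K^*(M)\leq\max(6,M+1)$ for $M\geq3$. For $M=2$, Theorem 4 gives $W_4=O(P_3)=O(I^3)$. Two lower bounds remain.

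CASE I: $M=2$ and $K=3$.

Let $F$ indicate whether the number of positive coordinates is divisible by $3$. On $S_F$ we have $P_3=O(N)$, and so $I=O(N)$.

Consider a program of width $2$ and size less than $2^N/N$ that solves $S_F$. By Lemma 1, we can fix the magnitudes so that its conditions are conjunctions of small DNFs in $\sigma$. Every map on two states is the identity, the exchange, or a constant. Treat the start state as a constant instruction that is always executed. The final state is then the value of the last executed constant, flipped by the parity of the exchanges executed after it.

An OR over the position of that last constant gives a circuit for $F$ of the kind in (RS). Its size is polynomial in $N$ and the size of the program. Hence $P_2\geq2^{N^{\Omega(1)}}$, and Theorem 4 gives $W_3\geq2^{N^{\Omega(1)}}$.

CASE II: $M\in\{3,4\}$ and $M<K\leq5$.

Take a family $F$ in $\mathrm{NC}^1\setminus\mathrm{ACC}^0$. By Theorem 6, $I$ is polynomial in $N$ on $S_F$. (If all categories must occur, add one pattern for each missing category. This costs $O(1)$ moves.)

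If $W_K$ were polynomial in $N$, then $P_4$ would be too, by Theorem 4. For large $N$, Lemma 1 would turn the conditions of the program into circuits of constant depth and polynomial size. Then (BT) would place $F$ in $\mathrm{ACC}^0$, a contradiction. □

## 7 Tower Networks in Practice

In [Parekh *et al.*, 1997], a tie for the largest net input silences the whole layer. Our lower bounds concern towers in which this does not happen. They cover the following situations.

1. *Ties broken by a fixed priority.* Small changes of the biases reproduce the priority order without ties.
2. *Stable solutions.* Ties confine the biases to finitely many hyperplanes. If a tower stays correct under all sufficiently small changes of its biases, there is a correct tower of the same height without ties.
3. *Perceptron training from random weights.* Suppose that the initial weights are independent and have densities. Suppose also that training uses the perceptron rule with a fixed rate, as the *Pocket* algorithm does. The total update then lies in a countable set that does not depend on the initial weights. For each member of that set, a tie has probability zero. So the lower bounds hold for the trained tower with probability one.

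The requirement cannot simply be dropped. The appendix shows that, for $M\geq3$, weights tuned to produce exact ties can use the silent output as a spare state.

The upper bounds, like the original convergence proofs, assert that suitable weights exist. The independent tower of Theorem 3(a) also meets the algorithm's requirement that each new layer reduce the error. We do not claim this for the other constructions, nor that any particular training rule finds them.

## 8 Summary and Discussion

With one neuron per category, an independent tower is never more than a constant factor taller than a WTA tower, and it can be shorter by a factor proportional to the number of patterns. The cause is that a layer has only one reversible transition, so one state must be kept vacant. Independent outputs always have unused states, while WTA outputs with one neuron per category have none. For five or more categories, one spare neuron repairs the defect, and any further fixed number of neurons gains at most a polynomial.

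Several questions remain.

1. Can $K^*(3)$ and $K^*(4)$ be determined without a complexity assumption? By Theorem 4 this is a question about programs of widths three and four.
2. Can the cubic bounds in Theorem 4 be lowered, and can the constant in $I=O(W_M)$ be made polynomial in $M$?
3. A spare neuron is the target for no training pattern, so the usual error-driven rules give it no reason to win. Is there a layer-by-layer training rule that makes good use of it?

## A Appendix

### A.1 Exact Ties as a Spare State

**Theorem 8:**
Let $K\geq3$, and suppose that a tie for the largest net input produces the silent state $\bot$. Then one WTA layer can perform any move on $[K]\cup\{\bot\}$.

**Proof:**
The $K+1$ output vectors are affinely independent, so the contributions $A(j,s)$ can be prescribed freely for $s\in[K]\cup\{\bot\}$. Consider the move "$u\to v$ if $g>0$", with $0<|g|<1$. Start with $A(s,s)=2$ for $s\in[K]$ and everything else zero.

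If $v\neq\bot$, choose distinct neurons $j,k\neq v$. Set $h_v=g$ and $A(v,u)=A(j,\bot)=A(k,\bot)=2$. From state $u$, neuron $v$ has net input $2+g$, and the largest competing value is $2$.

If $v=\bot$, choose distinct neurons $j,k\neq u$. Set $h_u=-g$ and $A(j,s)=A(k,s)=2$ for $s\in\{u,\bot\}$. From state $u$, neuron $u$ has net input $2-g$, while $j$ and $k$ tie at $2$.

In both cases state $u$ becomes $v$ if $g>0$ and is kept otherwise. Any other state $s\in[K]$ is kept, because only neuron $s$ has net input above $1$. If $u\neq\bot$, the state $\bot$ is kept by the tie between $j$ and $k$. □

The construction of Section 4.1 therefore applies with $*=\bot$. For $M\geq3$, towers of width $M$ that exploit exact ties achieve height $O(P_M)$.

## References

Barrington, D. A. (1989). Bounded-Width Polynomial-Size Branching Programs Recognize Exactly Those Languages in NC¹. *Journal of Computer and System Sciences*, **38**, 150–164.

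Barrington, D. A. M., & Thérien, D. (1988). Finite Monoids and the Fine Structure of NC¹. *Journal of the ACM*, **35**, 941–952.

Chattopadhyay, A., Mahajan, M., Mande, N., & Saurabh, N. (2019). *Lower Bounds for Linear Decision Lists.* arXiv:1901.05911.

Davenport, H., & Schinzel, A. (1965). A Combinatorial Problem Connected with Differential Equations. *American Journal of Mathematics*, **87**, 684–694.

Gallant, S. (1990). Perceptron-Based Learning Algorithms. *IEEE Transactions on Neural Networks*, **1**, 179–191.

Goudreau, M., Giles, C. L., Chakradhar, S., & Chen, D. (1994). First-Order versus Second-Order Single-Layer Recurrent Neural Networks. *IEEE Transactions on Neural Networks*, **5**, 511–513.

Howie, J. M. (1966). The Subsemigroup Generated by the Idempotents of a Full Transformation Semigroup. *Journal of the London Mathematical Society*, **41**, 707–716.

Kong, I., Chen, J., Langer, S., & Schmidt-Hieber, J. (2025). *On the Expressivity of Deep Heaviside Networks.* arXiv:2505.00110.

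Koopmans, T. C., & Beckmann, M. (1957). Assignment Problems and the Location of Economic Activities. *Econometrica*, **25**, 53–76.

Maass, W. (2000). On the Computational Power of Winner-Take-All. *Neural Computation*, **12**, 2519–2535.

Parekh, R., Yang, J., & Honavar, V. (1997). *Constructive Neural Network Learning Algorithms for Multi-Category Real-Valued Pattern Classification.* Tech. rept. 97-06. Department of Computer Science, Iowa State University.

Razborov, A. A. (1987). Lower Bounds on the Size of Bounded Depth Circuits over a Complete Basis with Logical Addition. *Mathematical Notes*, **41**, 333–338.

Rojas, R. (2003). Networks of Width One Are Universal Classifiers. *In: Proceedings of the International Joint Conference on Neural Networks.* Rewritten as *Deepest Neural Networks*, arXiv:1707.02617.

Smolensky, R. (1987). Algebraic Methods in the Theory of Lower Bounds for Boolean Circuit Complexity. *Pages 77–82 of: Proceedings of the 19th ACM Symposium on Theory of Computing.*

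Turán, G., & Vatan, F. (1997). Linear Decision Lists and Partitioning Algorithms for the Construction of Neural Networks. *Pages 414–423 of: Foundations of Computational Mathematics.* Springer.
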